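# An Exponential Lower Bound for Ontology-Preserving Simplification of Normal Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grounder simplifies a rule base by removing the atoms whose truth values are already known. Ji, Liu and You (2017) introduced two well-founded operators for normal hybrid MKNF knowledge bases. They showed that one particular reduction safely removes the atoms decided by the weaker operator, but fails for the stronger one. We ask whether a better reduction exists. We allow any rewriting into normal rules and constraints that keeps the MKNF models, does not weaken the ontology, and introduces no new **K**-atoms. For each $k\ge 6$ we construct a knowledge base of size $O(k^2)$, over a fixed two-axiom $\mathcal{EL}_\bot$ TBox, on which the stronger operator decides just one additional atom. Every such rewriting that removes this atom has more than $2^{k-2}/k$ rules. The bound needs no complexity assumption, and for these knowledge bases it is tight up to a factor $O(k)$. In contrast, a consistent knowledge base has a polynomial-size rewriting if its ontology is empty or in DL-Lite$_R$ and the stronger operator makes only boundedly many additional atoms true.

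*Keywords:* Hybrid MKNF, Well-founded operator, Simplification, Lower bound.

## 1 Introduction

Hybrid MKNF knowledge bases (Motik and Rosati 2010) join a description logic (DL) ontology to a set of nonmonotonic rules, so that each component can use the conclusions of the other. As in answer set programming (ASP), their models can be computed in two phases. A grounder first produces a ground rule base and removes the atoms whose values it can determine. A search engine then works on what remains. One would like the first phase to remove as much as possible.

Ji et al. (2017) studied this issue for normal hybrid MKNF knowledge bases. They defined a well-founded operator $W_{\mathcal K}$ based on unfounded sets, and a stronger operator $E_{\mathcal K}$ that also performs unit propagation. Both compute truth values that hold in all MKNF models. The values computed by $W_{\mathcal K}$ can be substituted into the rules. Substituting those computed by $E_{\mathcal K}$ may create new models, because an atom that must be true may still need a derivation.

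This shows that one reduction fails, but it leaves open whether $E_{\mathcal K}$ can be used for simplification by other means. Indeed, the counterexample of Ji et al. can be simplified to a single rule (Example 1). A grounder also has more tools than substitution. It can add constraints, unfold rules, or make the derivation of one atom wait for a condition that originally belonged to another (Example 2). A limit on simplification has to account for all such rewritings.

In this paper, we establish such a limit. We call a *simplification* any knowledge base of normal rules and constraints that has the same MKNF models, has an ontology entailing the original one, and mentions in its rules only the undecided **K**-atoms of the original. Our contributions are as follows.

- We construct knowledge bases $\mathcal K_k$ of size $O(k^2)$ on which $E_{\mathcal K}$ decides exactly one atom more than $W_{\mathcal K}$. This atom does not occur in the ontology, and it is defined by $k+1$ rules with at most two body literals each. For $k\ge 6$, every simplification that removes it has more than $2^{k-2}/k$ rules.
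- We show that $2^k+O(k^2)$ rules suffice for $\mathcal K_k$, so the bound is nearly exact for this family.
- We show that the ontology is responsible for the blow-up. Suppose that a consistent knowledge base has $n$ **K**-atoms, $m$ rules, and an empty or DL-Lite$_R$ ontology. If $E_{\mathcal K}$ makes $t$ additional atoms true, then $O(n(m+1)^{t+2})$ rules suffice.

Related work and conclusions follow the technical sections. The proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Hybrid MKNF knowledge bases

A (ground) *normal rule* $\rho$ has the form
$$\mathbf K a\leftarrow \mathbf K a_1,\dots,\mathbf K a_s,\ \mathbf{not}\,a_{s+1},\dots,\mathbf{not}\,a_{t},$$
where the atoms are ground and function-free, and are not equalities. A *constraint* is a rule without a head. Inside sets we identify $\mathbf Ka$ with $a$. Thus $\mathit{head}(\rho)$, $\mathit{body}^+(\rho)$ and $\mathit{body}^-(\rho)$ are sets of atoms.

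A *knowledge base* $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology $\mathcal O$, with first-order translation $\pi(\mathcal O)$, and a finite set $\mathcal P$ of normal rules and constraints. The set of atoms occurring in $\mathcal P$ is $\mathsf{KA}(\mathcal K)$. We write $\mathsf{OB}_{\mathcal O,S}=\{\pi(\mathcal O)\}\cup S$ and adopt the standard name assumption.

Let $M'$ and $M$ be nonempty sets of first-order interpretations. Read $\mathbf Ka$ as "$a$ is true throughout $M'$" and $\mathbf{not}\,a$ as "$a$ is false somewhere in $M$". The pair $(M',M)$ satisfies $\mathcal K$ if all rules hold under this reading and $\pi(\mathcal O)$ is true throughout $M'$. The set $M$ is an *MKNF model* if $(M,M)$ satisfies $\mathcal K$ and no pair $(M',M)$ with $M'\supsetneq M$ does. We call $\mathcal K$ *consistent* if it has an MKNF model.

Fix a finite set of atoms $V\supseteq\mathsf{KA}(\mathcal K)$. For $Z\subseteq V$, let $\mathrm{cl}(Z)$ be the set of atoms of $V$ entailed by $\mathsf{OB}_{\mathcal O,Z}$. The set $Z$ is *closed* if $\mathsf{OB}_{\mathcal O,Z}$ is consistent and $\mathrm{cl}(Z)=Z$. For $Z\subseteq S\subseteq V$, the pair $(Z,S)$ *violates* $\rho$ if
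$$\mathit{body}^+(\rho)\subseteq Z,\qquad \mathit{body}^-(\rho)\cap S=\emptyset,\qquad \mathit{head}(\rho)\cap Z=\emptyset .$$
We write $(Z,S)\models\mathcal P$ if the pair violates no rule of $\mathcal P$.

**Definition 2.1.** A set $S\subseteq V$ is *stable* for $\mathcal K$ if $S$ is closed, $(S,S)\models\mathcal P$, and there is no closed $Z\subsetneq S$ with $(Z,S)\models\mathcal P$.

The following is a form of the characterization by Motik and Rosati (2010).

**Lemma 2.1.** *The MKNF models of $\mathcal K$ are the sets $M_S=\{I\mid I\models\mathsf{OB}_{\mathcal O,S}\}$ with $S$ stable. For stable $S$, the atoms of $V$ true throughout $M_S$ are those of $S$, and $S=\mathrm{cl}(S\cap\mathsf{KA}(\mathcal K))$.*

### 2.2 Well-founded operators

A *partial partition* is a pair $(T,F)$ of disjoint subsets of $\mathsf{KA}(\mathcal K)$. Such pairs are ordered by componentwise inclusion $\sqsubseteq$. We call $(T,F)$ *sound* if every stable set contains $T$ and is disjoint from $F$.

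The *well-founded partition* $W_{\mathcal K}(\emptyset,\emptyset)$ is computed iteratively from $(\emptyset,\emptyset)$. At $(T,F)$, an atom becomes true if $\mathsf{OB}_{\mathcal O,T}$ entails it, or if it heads a rule $\rho$ with $\mathit{body}^+(\rho)\subseteq T$ and $\mathit{body}^-(\rho)\subseteq F$. It becomes false if it is unfounded. The *expanding well-founded partition* $E_{\mathcal K}(\emptyset,\emptyset)$ also applies unit propagation to the rules, read as clauses.

Beyond this description, we use three facts from Ji et al. (2017).

- An atom $a$ with $\pi(\mathcal O)\models\neg a$ is unfounded (immediate from their Definition 3.1).
- $W_{\mathcal K}(\emptyset,\emptyset)\sqsubseteq E_{\mathcal K}(\emptyset,\emptyset)$ (their Proposition 3.4).
- For consistent $\mathcal K$, both are sound partial partitions (their Theorem 4.1).

### 2.3 Simplifications

The *reduct* $\mathcal K^{(T,F)}$ of Ji et al. has the ontology $\mathcal O\cup T$. It drops every rule whose body is false or whose head is true under $(T,F)$, and it erases the atoms of $T\cup F$ from the other rules. This may produce constraints. We keep the purpose of the reduct and leave its form free.

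**Definition 2.2.** A knowledge base $\mathcal K'=(\mathcal O',\mathcal P')$ is a *simplification* of $\mathcal K=(\mathcal O,\mathcal P)$ by $(T,F)$ if

- (S1) $\mathcal K'$ and $\mathcal K$ have the same MKNF models,
- (S2) $\pi(\mathcal O')\models\pi(\mathcal O)$, and
- (S3) $\mathsf{KA}(\mathcal K')\subseteq\mathsf{KA}(\mathcal K)\setminus(T\cup F)$.

There is no restriction on the size or the first-order language of $\mathcal O'$, on the length of the rules, or on the time spent finding $\mathcal K'$. Theorem 5.1 of Ji et al. states that the reduct by the well-founded partition has the same MKNF models as $\mathcal K$. It is therefore a simplification, and it has no more rules than $\mathcal K$.

**Example 1.** In Example 4 of Ji et al., $\pi(\mathcal O)=\neg c$ and the rules are
$$\mathbf Ka\leftarrow\mathbf Kd.\qquad \mathbf Kb\leftarrow\mathbf{not}\,d.\qquad \mathbf Kd\leftarrow\mathbf{not}\,b.\qquad \mathbf Kc\leftarrow\mathbf{not}\,a.$$
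The only stable set is $\{a,d\}$, and $E_{\mathcal K}(\emptyset,\emptyset)=(\{a\},\{c\})$. The reduct has the unwanted stable set $\{a,b\}$. However, $(\mathcal O\cup\{a\},\{\mathbf Kd\leftarrow\})$ is a simplification.

In fact a simplification always exists, so the only question is its size.

**Proposition 2.1.** *If $\mathcal K$ has $n$ **K**-atoms and $m$ rules and $(T,F)$ is sound, then $\mathcal K$ has a simplification by $(T,F)$ with at most $m+2^n$ rules.*

## 3 An Exponential Lower Bound

A natural candidate for an atom that is hard to remove is one defined by a disjunction of conjunctions. The next example shows that this alone is not enough.

**Example 2.** For $1\le i\le k$, let the rules $\mathbf Ka_i\leftarrow\mathbf{not}\,\bar a_i$ and $\mathbf K\bar a_i\leftarrow\mathbf{not}\,a_i$ choose between $a_i$ and $\bar a_i$, and likewise for $b_i$ and $\bar b_i$. Add $\mathbf Kg\leftarrow\mathbf Ka_i,\mathbf Kb_i$ for each $i$, add $\mathbf Kc\leftarrow\mathbf{not}\,g$, and let $\pi(\mathcal O)=\neg c$. Then $E_{\mathcal K}$ makes $g$ true.

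Multiplying out the definition of $g$ gives $2^k$ constraints. Instead, we can take the reduct, add the constraint $\leftarrow\mathbf{not}\,a_1,\mathbf{not}\,\bar a_1$, and replace the rules for $a_1$ and $\bar a_1$ by
$$\mathbf Ka_1\leftarrow\mathbf{not}\,\bar a_1,\mathbf{not}\,\bar a_i,\mathbf{not}\,\bar b_i.\qquad \mathbf K\bar a_1\leftarrow\mathbf{not}\,a_1,\mathbf{not}\,\bar a_i,\mathbf{not}\,\bar b_i.\qquad(1\le i\le k)$$
This simplification has $O(k)$ rules. It rejects an unwanted choice by leaving $a_1$ or $\bar a_1$ without a derivation.

More generally, a rule base can postpone the derivation of many atoms and use them as working memory. We design an ontology that leaves too few atoms available for this purpose at any one time.

### 3.1 The knowledge bases

Let $k\ge6$ and $r=4k$. A *cell* is a pair $p=(j,i)$ with *row* $1\le j\le r$ and *column* $1\le i\le k$. Throughout, $e$ and $e'$ range over $\{0,1\}$. The rules of $\mathcal K_k=(\mathcal O_k,\mathcal P_k)$ are the following, for all cells $p=(j,i)$:

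$$
\begin{array}{lll}
(\mathrm R1)& \mathbf Ks_1\leftarrow\mathbf{not}\,d. & \mathbf Kd\leftarrow\mathbf{not}\,s_1.\\
(\mathrm R2)& \mathbf Ku_p^e\leftarrow\mathbf Ks_j,\ \mathbf{not}\,u_p^{1-e}. & \mathbf Kv_p^e\leftarrow\mathbf Ks_j,\ \mathbf{not}\,v_p^{1-e}.\\
(\mathrm R3)& \mathbf Kg\leftarrow\mathbf{not}\,s_{r+1}. & \mathbf Kg\leftarrow\mathbf Kh_i^0,\ \mathbf Kh_i^1.\\
(\mathrm R4)& \mathbf Kc\leftarrow\mathbf{not}\,g.
\end{array}
$$

The ontology consists of $\neg c$ and the following definite clauses. The *auxiliary* atoms $q_p$ and $z_p^e$ do not occur in rules.

$$
\begin{array}{ll}
(\mathrm O1)& u_p^e\wedge v_p^e\supset q_p\\
(\mathrm O2)& s_j\wedge q_{(j,1)}\wedge\dots\wedge q_{(j,k)}\supset s_{j+1}\\
(\mathrm O3)& u_{(1,i)}^e\supset z_{(1,i)}^e,\qquad z_{(j-1,i)}^e\wedge u_{(j,i)}^{e'}\supset z_{(j,i)}^{e\oplus e'}\quad(j\ge2)\\
(\mathrm O4)& s_{r+1}\wedge u_{(1,i)}^e\supset h_i^e,\qquad s_{r+1}\wedge z_{(r,i)}^1\supset h_i^e
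\end{array}
$$

Once $s_j$ is known, the rules choose two bit vectors for row $j$. The ontology opens the next row if the two vectors are equal. If all rows are completed, they form a matrix $x\in\{0,1\}^{r\times k}$. Call a column *odd* if its sum is odd, and call $x$ *even* if it has no odd column. Define
$$S(x)=\{s_1,\dots,s_{r+1}\}\cup\{u_p^{x_p},v_p^{x_p}\mid p\text{ a cell}\}\cup\{h_i^e\mid x_{(1,i)}=e\text{ or column }i\text{ is odd}\}.$$

A *stopped set* consists, for some $j\le r$, of $s_1,\dots,s_j$ together with one atom $u_p^e$ and one atom $v_p^{e'}$ for each cell $p$ in rows $1,\dots,j$. We require $e=e'$ in all cells before row $j$, and $e\ne e'$ in some cell of row $j$.

**Proposition 3.1.** *The stable sets of $\mathcal K_k$ are $\{d,g\}$, the sets $D\cup\{g\}$ with $D$ stopped, and the sets $S(x)\cup\{g\}$ with $x$ not even. Moreover,*
$$W_{\mathcal K_k}(\emptyset,\emptyset)=(\emptyset,\{c\}),\qquad E_{\mathcal K_k}(\emptyset,\emptyset)=(\{g\},\{c\}).$$

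The knowledge base has $16k^2+6k+4$ **K**-atoms and total size $O(k^2)$. Its ontology can be expressed with an ABox of size $O(k^2)$ and the fixed TBox
$$\exists L.A\sqcap\exists R.A\sqsubseteq A,\qquad C\sqsubseteq\bot .$$
To do so, use further auxiliary atoms to give each clause exactly two premises, possibly equal. Represent $c$ by $C(c)$ and each atom $a$ of the clauses by $A(a)$. For each clause $a'\wedge a''\supset a$, take a new individual $o$ and assert $L(o,a')$, $R(o,a'')$, $L(a,o)$ and $R(a,o)$. Forward chaining with the first axiom then simulates forward chaining with the clauses.

The proofs use only consistency and entailment among **K**-atoms, and the fact that $d$ and $g$ do not occur in the ontology. They therefore apply to both presentations.

### 3.2 The cost of removing one atom

**Theorem 3.1.** *Let $k\ge6$. Every simplification of $\mathcal K_k$ by $(\{g\},\emptyset)$, and hence every simplification by $E_{\mathcal K_k}(\emptyset,\emptyset)$, has more than $2^{k-2}/k$ rules. There is a simplification by $E_{\mathcal K_k}(\emptyset,\emptyset)$ with $2^k+16k^2+2$ rules.*

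The idea is as follows. A simplification must reject $S(x)$ for every even $x$. If it has few rules, then for at least half of these matrices only rules that mention fewer than $k$ cells matter. No such rule is violated by $S(x)$, since it overlooks a column. Hence $S(x)$ must be rejected because its derivation gets stuck.

Such a rule cannot jump over a row either, since it overlooks a cell in which the two vectors might differ. So the derivation gets stuck inside one row, in one of $O(k4^k)$ ways. Each way defines a CNF formula of small width that covers only a small fraction of the even matrices, and these fractions do not add up to one half.

Since $(\{g\},\{c\})$ is the greatest sound partition of $\mathcal K_k$, the theorem applies to every way of strengthening $W_{\mathcal K}$ on these knowledge bases.

**Corollary 3.2.** *Let $k\ge 6$ and $n=|\mathsf{KA}(\mathcal K_k)|$. If a sound partition strictly extends the well-founded partition of $\mathcal K_k$, then every simplification by it has $2^{\Omega(\sqrt n)}$ rules, although $\mathcal K_k$ has size $O(n)$.*

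## 4 Simplifying under Single-Premise Ontologies

The ontology $\mathcal O_k$ combines many premises in a single inference. We now show that without such inferences, the idea of Example 2 works in general.

**Definition 4.1.** The ontology of $\mathcal K$ is *single-premise* if, for every $Z\subseteq V=\mathsf{KA}(\mathcal K)$ with $\mathsf{OB}_{\mathcal O,Z}$ consistent,
$$\mathrm{cl}(Z)=\mathrm{cl}(\emptyset)\cup\bigcup_{a\in Z}\mathrm{cl}(\{a\}).$$

The empty ontology is single-premise. So is every DL-Lite$_R$ ontology, since atomic queries rewrite into unions of one-atom queries (Calvanese et al. 2007).

Let $(T,F)$ be sound with $T$ closed, and put $U=V\setminus(T\cup F)$. Give the atoms numerical *ranks* so that $a'\in\mathrm{cl}(\{a\})$ implies $\mathrm{rank}(a)\le\mathrm{rank}(a')$, and so that atoms of equal rank entail each other. A topological ordering of the classes of equivalent atoms does this. Our rules withhold the true atoms of least rank in $U$ until all of $T$ has been shown derivable.

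A *chain* is a sequence $\sigma=(\rho_1,\dots,\rho_\ell)$ of normal rules of $\mathcal P$ with $\ell\le|T|+2$. Let $y_t=\mathrm{cl}(\mathit{head}(\rho_1)\cup\dots\cup\mathit{head}(\rho_t))$, and define
$$y(\sigma)=y_\ell,\qquad \mathit{pos}(\sigma)=\bigcup_t\big(\mathit{body}^+(\rho_t)\setminus y_{t-1}\big),\qquad \mathit{neg}(\sigma)=\bigcup_t\mathit{body}^-(\rho_t).$$
The chain is *admissible* if $\mathit{pos}(\sigma)\subseteq U$ and $\mathit{neg}(\sigma)\cap T=\emptyset$.

For each admissible $\sigma$ and each $a\in y(\sigma)\cap U$, the rule base $\mathcal P^*$ contains the *chain rule* with head $a$, positive body $\mathit{pos}(\sigma)$ and negative body $\mathit{neg}(\sigma)\cap U$, provided that

- (i) some atom of $y(\sigma)\cap U$ has smaller rank than $a$, or
- (ii) $T\subseteq y(\sigma)$.

In addition, $\mathcal P^*$ contains three groups of constraints.

- (C1) For each rule $\rho$ of the reduct $\mathcal K^{(T,F)}$, the constraint with positive body $\mathit{body}^+(\rho)$ and negative body $\mathit{body}^-(\rho)\cup\mathit{head}(\rho)$.
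- (C2) For each $a\in U$ with $\mathrm{cl}(\{a\})\cap F\ne\emptyset$, the constraint $\leftarrow\mathbf Ka$.
- (C3) The constraint with empty positive body and negative body $U$.

**Theorem 4.1.** *Let $\mathcal K$ have $n$ **K**-atoms, $m$ rules and a single-premise ontology $\mathcal O$. Let $(T,F)$ be sound with $T$ closed. If $T$ is stable, then $(\mathcal O\cup T,\emptyset)$ is a simplification of $\mathcal K$ by $(T,F)$. Otherwise $(\mathcal O\cup T,\mathcal P^*)$ is one, and it has at most $n(m+1)^{|T|+2}+m+n+1$ rules.*

The atoms decided by $W_{\mathcal K}$ can be removed first, so they need not count in the exponent.

**Corollary 4.2.** *Let $\mathcal K$ be consistent, with $n$ **K**-atoms, $m$ normal rules and a single-premise ontology. Suppose that $t$ atoms are true in $E_{\mathcal K}(\emptyset,\emptyset)$ but not in $W_{\mathcal K}(\emptyset,\emptyset)$. Then $\mathcal K$ has a simplification by $E_{\mathcal K}(\emptyset,\emptyset)$ with at most $n(m+1)^{t+2}+m+n+1$ rules.*

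Thus, for $t=1$, the worst-case cost is $O(nm^3)$ rules over DL-Lite$_R$, while over $\mathcal{EL}_\bot$ it is $2^{\Omega(\sqrt n)}$ rules already for $m=O(n)$.

## 5 Related Work and Discussion

**Simplification by consequences**

The closest results are Theorem 5.1 and Example 4 of Ji et al. (2017), and the earlier work of Ji et al. (2015) on disjunctive logic programs. The latter uses *reliable sets* to characterize the consequences for which a given reduction preserves answer sets or strong equivalence. Both papers fix the form of the reduction, whereas Theorem 3.1 covers every rewriting that satisfies Definition 2.2.

Later work has developed propagation for hybrid MKNF in several directions. Killen and You (2021) treat disjunctive rules, and they show that the polynomial procedure of Ji et al. only approximates the greatest unfounded set. Liu and You (2022) give a more precise approximator, Kinahan et al. (2024) give loop formulas and nogoods, and Sheela et al. (2026) add classical negation. To our knowledge, no superpolynomial lower bound was known on the cost of removing the atoms that such propagators decide.

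**Other size bounds, and the origin of the techniques**

Forgetting a set of variables from a Horn formula can force an exponentially larger CNF formula (Liberatore 2020). However, a variable whose value is entailed can always be removed from a propositional formula by substitution. Our bound concerns a single atom of exactly this kind. The bounds of Lifschitz and Razborov (2006) on translating programs into formulas, and of Gaspers and Szeider (2014) on kernelization, concern other tasks and rest on complexity assumptions.

The final counting step of our proof is the method that Paturi et al. (1999) used for depth-three circuits computing parity. Our part is the construction that makes this method applicable to rule bases with unrestricted positive recursion. Certifying instability by a set that lacks external support is the idea behind unfounded sets and loop formulas. The chains of Section 4 are a bounded form of unfolding (Brass and Dix 1997).

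**Scope of the lower bound**

Theorem 3.1 does not cover rewritings that use disjunctive heads, weaken the ontology, or turn its auxiliary atoms into **K**-atoms. The reduct of Ji et al. does none of these things. The third restriction can be dropped for a propositional ontology of size $O(k^3)$, as we note after the proof.

## 6 Conclusion and Future Work

We have shown that the failure of the expanding well-founded operator as a simplifier cannot be repaired by a better reduction, as long as the result is normal, keeps the ontology and has no new **K**-atoms. Over a fixed $\mathcal{EL}_\bot$ TBox, removing one atom beyond the well-founded partition can turn a knowledge base of size $O(n)$ into one with $2^{\Omega(\sqrt n)}$ rules. Over single-premise ontologies, a bounded number of additional true atoms can be removed at polynomial cost.

The worst case over all knowledge bases lies between $2^{\Omega(\sqrt n)}$ and $m+2^n$ rules, and we have not closed this gap. It would also be useful to know exactly which TBoxes allow one atom to be removed at polynomial cost, and how much disjunctive rules can save.

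## Appendix A Proofs

We repeatedly use the fact that a constraint not violated by $(S,S)$ is not violated by any pair $(Z,S)$ with $Z\subseteq S$.

### Lemma 2.1

*MKNF models correspond to stable sets, and every stable $S$ equals $\mathrm{cl}(S\cap\mathsf{KA}(\mathcal K))$.*

*Proof.* For a nonempty set $M$ of models of $\pi(\mathcal O)$, let $\kappa(M)$ be the set of atoms of $V$ true throughout $M$. Then $\kappa(M)$ is closed and $M\subseteq M_{\kappa(M)}$. For closed $S$ we have $\kappa(M_S)=S$. For two such sets $M'\supseteq M$, the pair $(M',M)$ satisfies $\mathcal K$ iff $(\kappa(M'),\kappa(M))\models\mathcal P$.

Let $M$ be an MKNF model and $S=\kappa(M)$. Then $(S,S)\models\mathcal P$, so $(M_S,M)$ satisfies $\mathcal K$, and maximality gives $M=M_S$. A closed $Z\subsetneq S$ has $M_Z\supsetneq M$, so $(Z,S)\not\models\mathcal P$. Hence $S$ is stable.

Conversely, let $S$ be stable. If $M'\supsetneq M_S$ consists of models of $\pi(\mathcal O)$, then $\kappa(M')$ is a closed proper subset of $S$. So $(M',M_S)$ does not satisfy $\mathcal K$, and $M_S$ is an MKNF model.

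Finally, $Z=\mathrm{cl}(S\cap\mathsf{KA}(\mathcal K))$ is a closed subset of $S$ that agrees with $S$ on the atoms of $\mathcal P$. Thus $(Z,S)\models\mathcal P$, and $Z=S$. ∎

### Proposition 2.1

*Every sound partition admits a simplification with at most $m+2^n$ rules.*

*Proof.* Let $V=\mathsf{KA}(\mathcal K)$ and $U=V\setminus(T\cup F)$. The closed sets for $\mathcal O\cup T$ are the closed sets for $\mathcal O$ that contain $T$. If $T\subseteq Z\subseteq S\subseteq V\setminus F$, then $(Z,S)$ satisfies $\mathcal P$ iff it satisfies the rules of the reduct. Hence every stable set of $\mathcal K$ is stable for the reduct and determines the same MKNF model.

By Lemma 2.1, distinct stable sets of the reduct differ on $U$. Each unwanted stable set $S$ can therefore be removed, without affecting any other, by the constraint with positive body $S\cap U$ and negative body $U\setminus S$. At most $2^n$ constraints are needed. ∎

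### Proposition 3.1

*The stable sets of $\mathcal K_k$ are as listed, and its two partitions are $(\emptyset,\{c\})$ and $(\{g\},\{c\})$.*

*Proof.* Let $S$ be stable. Then $c\notin S$, so $g\in S$ by (R4). Each $a\in S$ either lies in $\mathrm{cl}(S\setminus\{a\})$ or heads a rule whose body is true in $S$. Otherwise $S\setminus\{a\}$ would contradict stability.

It follows that $S$ contains exactly one of $d$ and $s_1$. If $s_j\notin S$, then $S$ contains no $u$- or $v$-atom of row $j$, and $s_{j+1}\notin S$. If $s_j\in S$, then $S$ contains exactly one $u$-atom and one $v$-atom for each cell of row $j$, and $s_{j+1}\in S$ iff their superscripts agree in every cell. The $h$-atoms are determined by (O3) and (O4).

So $S\setminus\{g\}$ is $\{d\}$, a stopped set, or some $S(x)$. In the last case, $g$ heads a rule with a true body iff $x$ has an odd column.

Conversely, each listed set $S$ is closed and satisfies the rules. Let $Z\subseteq S$ be closed with $(Z,S)\models\mathcal P_k$. By (R1), $Z$ contains whichever of $d,s_1$ is in $S$. By (R2) and the ontology, it then contains the rows of $S$ one after another, and the $h$-atoms of $S$. By (R3), it contains $g$. Hence $Z=S$.

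Every **K**-atom other than $g$ and $c$ lies in some stable set and outside another. So every sound partition is $\sqsubseteq(\{g\},\{c\})$. The atom $c$ is unfounded, and unit propagation on (R4) then makes $g$ true. This determines $E_{\mathcal K_k}(\emptyset,\emptyset)$. The operator $W_{\mathcal K_k}$ does not make $g$ true, because $\mathcal O_k$ does not entail it and no body in (R3) is true under $(\emptyset,\{c\})$. ∎

### Theorem 3.1

*For $k\ge6$, removing $g$ from $\mathcal K_k$ takes more than $2^{k-2}/k$ rules, and $2^k+16k^2+2$ rules suffice.*

We need a version of the satisfiability coding lemma of Paturi et al. (1999), and include its short proof. Write $x^p$ for $x$ with coordinate $p$ flipped.

**Lemma A.1.** *Let $A\subseteq\{0,1\}^N$, let $Q$ be a set of coordinates, and let $w\ge1$. Suppose that for all $x\in A$ and $p\in Q$ there is a set $J$ of at most $w$ coordinates such that no member of $A$ agrees with $x^p$ on $J$. Then $|A|\le2^{N-|Q|/w}$.*

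*Proof.* Assume $A\neq\emptyset$. Generate a member of $A$ by assigning the coordinates in a uniformly random order. If only one value extends the current assignment to a member of $A$, take it and call the coordinate *forced*. Otherwise toss a fair coin. For a fixed order, $x\in A$ is generated with probability $2^{f-N}$, where $f$ is the number of coordinates forced along $x$.

The set $J$ for $x$ and $p$ contains $p$, since $x\in A$. If $p$ comes last in $J$, then $p$ is forced along $x$. Thus the expectation of $f$ over the order is at least $|Q|/w$. By convexity, each $x\in A$ is generated with probability at least $2^{|Q|/w-N}$. These probabilities sum to one. ∎

*Proof of Theorem 3.1.* For the upper bound, take the ontology $\mathcal O_k\cup\{g\}$, the rules (R1) and (R2), and the constraints
$$\leftarrow\mathbf Ks_{r+1},\ \mathbf{not}\,h_1^{e_1},\dots,\mathbf{not}\,h_k^{e_k}\qquad(e_1,\dots,e_k\in\{0,1\}).$$
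Without the constraints, the analysis in Proposition 3.1 gives the stable sets of $\mathcal K_k$ together with the sets $S(x)\cup\{g\}$ for even $x$. The constraints remove exactly the latter.

For the lower bound, suppose that $\mathcal K'=(\mathcal O',\mathcal P')$ is a simplification by $(\{g\},\emptyset)$ with $|\mathcal P'|\le2^{k-2}/k$. Put $V=\mathsf{KA}(\mathcal K_k)\setminus\{g\}$ and $N=rk$. By (S1), (S3), Lemma 2.1 and Proposition 3.1:

$(*)$ Every stopped set is stable for $\mathcal K'$, and $S(x)$ is stable for $\mathcal K'$ iff $x$ is not even.

**Step 1: A set $Z\subseteq V\setminus\{d\}$ is closed for $\mathcal O'$ iff it is closed for $\mathcal O_k$.**

The direction from $\mathcal O'$ to $\mathcal O_k$ follows from (S2). For the converse, let $Z$ be closed for $\mathcal O_k$. For each $a\in V\setminus Z$ we find a model of $\mathsf{OB}_{\mathcal O',Z}$ that falsifies $a$. By (S1), every member of an MKNF model of $\mathcal K_k$ satisfies $\pi(\mathcal O')$.

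If $a\ne d$, take a model of $\mathsf{OB}_{\mathcal O_k,Z}$ that falsifies $a$, and make $d$ and $g$ true in it. As these two atoms do not occur in $\mathcal O_k$, the result belongs to the MKNF model given by $\{d,g\}$.

If $a=d$, take a model of $\pi(\mathcal O_k)$ in which $c$ and $d$ are false and all other atoms of $\mathsf{KA}(\mathcal K_k)$ are true. It satisfies $Z$ and belongs to the MKNF model given by any stopped set.

All sets considered below omit $d$, so we simply call them closed. In particular, every $S(x)$ is closed.

**Step 2: Discarding wide rules.**

The atoms $u_p^e$ and $v_p^e$ *belong* to the cell $p$, and $h_i^e$ belongs to the cell $(1,i)$. No other atom belongs to a cell. If $a$ belongs to a cell and has superscript $e$, then the body literal $\mathbf Ka$ *prescribes* the value $e$ for that cell, and $\mathbf{not}\,a$ prescribes $1-e$. For even $x$, such a literal is true in $S(x)$ iff $x$ has the prescribed value.

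A rule of $\mathcal P'$ is *wide* if its body contains atoms from at least $k-1$ cells, and *narrow* otherwise. The atoms of a narrow rule, including its head, belong to at most $k-1$ cells.

For each wide rule, fix $k-1$ body literals from distinct cells. An even matrix is *clean* if, for every wide rule, it disagrees with at least two of the values prescribed by these literals.

In a uniformly random even matrix, any $k-1$ entries are independent fair bits, because they leave a free entry in every column. So a given wide rule prevents cleanness with probability $k2^{1-k}$. By the union bound, at least half of the $2^{N-k}$ even matrices are clean.

Note that if $x$ is clean, every rule whose body is true in $S(x)$ is narrow.

**Step 3: If $x$ is clean, then $(S(x),S(x))\models\mathcal P'$.**

Suppose the pair violates $\rho$. Then $\rho$ is narrow, so there is a column $i$ to whose cells no atom of $\rho$ belongs. Let $y=x^{(2,i)}$. The sets $S(x)$ and $S(y)$ differ only in atoms belonging to $(1,i)$ and $(2,i)$. So $(S(y),S(y))$ also violates $\rho$. But $y$ is not even, which contradicts $(*)$.

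**Step 4: The derivation of $S(x)$ gets stuck within one row.**

For $j\le r$, the atom $s_j$ and the $u$- and $v$-atoms of row $j$ have *level* $j$. The atoms $s_{r+1}$ and $h_i^e$ have level $r+1$. Each level $j\le r$ has $2k+1$ *positions*: $s_j$, and $u_p$ and $v_p$ for the cells $p$ of row $j$. Every $S(x)$ has exactly one atom in each position.

A *cut* is a pair $\tau=(j,Y)$, where $j\le r$ and $Y$ is a proper subset of the positions of level $j$ that contains $s_j$ if $j>1$. There are fewer than $(r+1)4^k$ cuts. Let $Z_\tau(x)$ consist of the atoms of $S(x)$ that have level below $j$ or occupy a position in $Y$.

For every matrix $x$, the set $Z_\tau(x)$ is a closed proper subset of $S(x)$. Indeed, a position of level $j$ is missing, so the ontology derives neither $s_{j+1}$ nor any other atom of level above $j$.

*We claim that for every clean $x$ there is a cut $\tau$ with $(Z_\tau(x),S(x))\models\mathcal P'$.*

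The set $S(x)$ is closed and satisfies $\mathcal P'$, but it is not stable. So there is a closed $Z\subsetneq S(x)$ with $(Z,S(x))\models\mathcal P'$. The atoms of $S(x)$ of level at most $r$ entail all of $S(x)$. Hence there is a least $j\le r$ such that $Z$ misses an atom of $S(x)$ of level $j$. If $j>1$, then $s_j\in Z$ by (O1) and (O2). Thus the atoms of $Z$ of level at most $j$ form $Z_\tau(x)$ for a cut $\tau=(j,Y)$.

Suppose that $(Z_\tau(x),S(x))$ violates a rule $\rho$. As $(Z,S(x))$ does not violate it, $\rho$ has a head in $Z$ of level greater than $j$. The body of $\rho$ is true in $S(x)$, so $\rho$ is narrow. Choose a cell $p$ in row $j$ to which no atom of $\rho$ belongs.

Let $D$ consist of the atoms of $S(x)$ of level at most $j$, with $v_p^{x_p}$ replaced by $v_p^{1-x_p}$. Then $D$ is a stopped set. It contains $\mathit{body}^+(\rho)$, is disjoint from $\mathit{body}^-(\rho)$, and does not contain the head of $\rho$. This contradicts $(*)$ and proves the claim.

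**Step 5: Each cut accounts for few matrices.**

Fix a cut $\tau$, and let $A_\tau$ be the set of clean $x$ with $(Z_\tau(x),S(x))\models\mathcal P'$. Let $x\in A_\tau$, let $p$ be a cell outside row 1, and put $y=x^p$. By $(*)$, the set $S(y)$ is stable. So $(Z_\tau(y),S(y))$ violates some rule $\rho$.

The matrix $y$ has all the values prescribed by the body of $\rho$. For $u$- and $v$-atoms this is immediate. No $h$-atom occurs in the positive body, since $Z_\tau(y)$ contains none. If $\mathbf{not}\,h_i^e$ occurs, then $h_i^e\notin S(y)$, and so $y_{(1,i)}=1-e$.

Thus $x$ disagrees with the prescribed values in at most one cell. Since $x$ is clean, $\rho$ is narrow. Let $J$ be the set of at most $k-1$ cells to which its atoms belong.

Let $x'$ be any even matrix that agrees with $y$ on $J$. We check that $(Z_\tau(x'),S(x'))$ violates $\rho$.

- An atom of $\rho$ that is not an $h$-atom lies in $Z_\tau(x')$ iff it lies in $Z_\tau(y)$, and lies in $S(x')$ iff it lies in $S(y)$.
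- No $h$-atom lies in $Z_\tau(x')$ or in the positive body of $\rho$.
- If $\mathbf{not}\,h_i^e$ occurs in $\rho$, then $(1,i)\in J$, so $x'_{(1,i)}=1-e$. Since $x'$ is even, $h_i^e\notin S(x')$.

Hence $x'\notin A_\tau$. Lemma A.1 therefore applies with $|Q|=(r-1)k$ and $w=k-1$. As $(r-1)k/(k-1)\ge r$, it gives $|A_\tau|\le2^{N-r}$.

**Step 6: Counting.**

By Step 4, the sets $A_\tau$ cover the clean matrices. By Steps 2 and 5,
$$2^{N-k-1}\le(r+1)\,4^k\,2^{N-r}.$$
With $r=4k$, this says $2^{k-1}\le4k+1$, which is false for $k\ge6$. ∎

*Remark.* In a propositional language, the proof uses (S3) only to keep $g$ and the auxiliary atoms out of $\mathcal P'$. Any other atom of $\mathcal P'$ can be added to $V$, and it lies in none of the sets used in Steps 2–6.

The auxiliary atoms can themselves be avoided. Replace $q_p$ in (O2) by $(u_p^0\wedge v_p^0)\vee(u_p^1\wedge v_p^1)$. Replace $z_{(r,i)}^1$ in (O4) by the usual balanced formula for odd parity, written without negation over the $u$-atoms, which has size $O(r^2)$. Then drop (O1) and (O3). The resulting ontology has size $O(k^3)$ and the same entailments among **K**-atoms. For it, the lower bound holds with (S3) weakened to $g\notin\mathsf{KA}(\mathcal K')$.

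### Theorem 4.1

*For a single-premise ontology and a sound $(T,F)$ with $T$ closed, the stated knowledge base is a simplification.*

*Proof.* Conditions (S2) and (S3) hold by construction. There are at most $(m+1)^{|T|+2}$ chains, each giving at most $n$ rules, and at most $m+n+1$ constraints. For (S1) it suffices to compare stable sets over $V=\mathsf{KA}(\mathcal K)$, since all of them contain $T$.

Suppose that $T$ is stable. Then $(T,S)\models\mathcal P$ for all $S\supseteq T$, so $T$ is the only stable set of $\mathcal K$. It is also the only stable set of $(\mathcal O\cup T,\emptyset)$.

Now suppose that $T$ is not stable, and let $\mathcal K^*=(\mathcal O\cup T,\mathcal P^*)$. Below, "closed" and $\mathrm{cl}$ refer to $\mathcal O$. Call $S$ a *candidate* if $S$ is closed, $T\subsetneq S\subseteq T\cup U$, and $(S,S)\models\mathcal P$. Every stable set of $\mathcal K$ is a candidate.

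Every stable set $S$ of $\mathcal K^*$ is a candidate too. By Lemma 2.1, $S=\mathrm{cl}(T\cup(S\cap U))$. The single-premise property, closedness of $T$ and (C2) give $S\cap F=\emptyset$. Then (C1) gives $(S,S)\models\mathcal P$, and (C3) gives $S\ne T$.

Fix a candidate $S$. Induction along a chain shows:

$(**)$ If $Z\subseteq S$ is closed, $(Z,S)\models\mathcal P$, $\mathit{pos}(\sigma)\subseteq Z$ and $\mathit{neg}(\sigma)\cap S=\emptyset$, then $y(\sigma)\subseteq Z$.

For admissible $\sigma$ we have $\mathit{neg}(\sigma)\cap S=\mathit{neg}(\sigma)\cap U\cap S$. Taking $Z=S$ in $(**)$ therefore shows that $(S,S)$ satisfies the chain rules. It also satisfies (C1)–(C3). It remains to show that $S$ is stable for $\mathcal K$ iff it is stable for $\mathcal K^*$.

**(1) Suppose that $S$ is not stable for $\mathcal K$.** Take a closed $Z\subsetneq S$ with $(Z,S)\models\mathcal P$. We find a closed $Z'$ with $T\subseteq Z'\subsetneq S$ and $(Z',S)\models\mathcal P^*$.

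If $Z\cup T\ne S$, let $Z'=Z\cup T$. This set is closed by the single-premise property. A chain rule whose body holds in $(Z',S)$ has its positive body in $Z'\cap U\subseteq Z$. By $(**)$, its head is in $Z$.

If $Z\cup T=S$, then $S\cap U\subseteq Z$ and $T\not\subseteq Z$. Let $X\neq\emptyset$ be the set of atoms of least rank in $S\cap U$, and let $Z'=S\setminus X$. No atom of $X$ is entailed by $T$ or by an atom of larger rank, so $Z'$ is closed by the single-premise property. Consider a chain rule, obtained from $\sigma$, whose body holds in $(Z',S)$. By $(**)$, $y(\sigma)\subseteq Z$, so condition (ii) fails. Hence (i) holds, and the head lies in $S\setminus X$.

**(2) Suppose that $S$ is stable for $\mathcal K$.** Let $Z'$ be closed, with $T\subseteq Z'\subseteq S$ and $(Z',S)\models\mathcal P^*$. We show that $Z'=S$.

Put $Y_0=\mathrm{cl}(\emptyset)\subseteq T$. As long as $(Y_{t-1},S)$ violates some $\rho_t\in\mathcal P$, put $Y_t=\mathrm{cl}(Y_{t-1}\cup\mathit{head}(\rho_t))$. Each such $\rho_t$ has a head in $S$. So the sets $Y_t$ are increasing closed subsets of $S$, and by stability the sequence ends with $Y_\ell=S$.

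The *source* of $a\in Y_t\setminus Y_{t-1}$ is $\rho_t$. By the single-premise property, $a\in\mathrm{cl}(\mathit{head}(\rho_t))$. Atoms of $Y_0$ have no source. Let $X_t$ be the set of atoms of least rank in $Y_t\cap U$, which is empty if $Y_t\cap U$ is. The atoms of $X_t$ entail each other and so have a common source.

We prove $Y_t\setminus X_t\subseteq Z'$ by induction on $t$. For $t=0$ this follows from $Y_0\subseteq T$.

For $t>0$, let $\sigma$ consist of $\rho_t$ and the sources of the atoms in $(Y_{t-1}\cap T)\cup X_{t-1}$, in their original order. Its length is at most $|T|+2$. All positive body atoms of its rules lie in $Y_{t-1}$. If such an atom is in $T\cup X_{t-1}$, then it is in $Y_0$ or its source comes earlier in $\sigma$ than the rule that uses it. Therefore
$$\mathit{pos}(\sigma)\subseteq(Y_{t-1}\cap U)\setminus X_{t-1}\subseteq Z',\qquad \mathit{neg}(\sigma)\cap S=\emptyset.$$
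So $\sigma$ is admissible, and the bodies of its chain rules hold in $(Z',S)$. Moreover,
$$X_t\subseteq X_{t-1}\cup(Y_t\setminus Y_{t-1})\subseteq y(\sigma).$$

Let $a\in Y_t\setminus X_t$. If $a\in T$ or $a\in Y_{t-1}\setminus X_{t-1}$, then $a\in Z'$ already. Otherwise $a\in y(\sigma)\cap U$, and the atoms of $X_t$ have smaller rank than $a$. By (i), $\sigma$ gives a chain rule with head $a$, so $a\in Z'$. This completes the induction.

Finally, let $\sigma$ consist of the sources of the atoms in $T\cup X_\ell$, in their original order. As before, $\sigma$ is admissible and the bodies of its chain rules hold in $(Z',S)$. Since $T\cup X_\ell\subseteq y(\sigma)$, condition (ii) gives $X_\ell\subseteq Z'$. Hence $Z'=S$. ∎

### Corollary 4.2

*For the expanding well-founded partition of a consistent knowledge base, $|T|$ can be replaced by $t$.*

*Proof.* Let $(T_W,F_W)\sqsubseteq(T_E,F_E)$ be the two partitions. The set $T_E$ is closed, because it is contained in a stable set and the operator adds all atoms entailed by the ontology.

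By Theorem 5.1 of Ji et al. (2017), the reduct $\mathcal K^\circ=\mathcal K^{(T_W,F_W)}$ has the same MKNF models as $\mathcal K$. It has at most $n$ **K**-atoms and $m$ rules, and its ontology $\mathcal O\cup T_W$ is single-premise.

The restriction of $(T_E,F_E)$ to $\mathsf{KA}(\mathcal K^\circ)$ is sound for $\mathcal K^\circ$. Its true part is closed and has at most $t$ atoms. Theorem 4.1 gives a simplification of $\mathcal K^\circ$ by this restriction with the stated number of rules, and this is also a simplification of $\mathcal K$ by $(T_E,F_E)$. ∎
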